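\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand\E{\mathrm{E}}
\newcommand\Z{\mathbf{Z}}
\newcommand\cH{\mathcal{H}}
\newcommand\cB{\mathcal{B}}

\title{Lossless Recursive Extraction:\\
One Finitary Code Is an Isomorphism for All Positive\\
Markov Sources of a Given Alphabet, Order and Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Peres algorithm extracts unbiased bits from a coin of unknown bias at a rate that approaches the entropy. We ask for more: an extractor that does not know its source and loses nothing, so that the output and the law of the source determine the input. We show that Peres's recursion has this property on infinite inputs, for every bias in $(0,1)$. Our main result is a stationary counterpart. Fix a finite alphabet, an order $r$, and a nondegenerate finite distribution $q$. A single finitary code sends every stationary order-$r$ Markov source with positive transition probabilities and entropy at least $H(q)$ to the i.i.d.\ process with law $q$. For every such source of entropy exactly $H(q)$, the code is an isomorphism. Its coding radius has a power-law tail bound. The inverse depends on the source, and it cannot be finitary once two different sources are served.
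\end{abstract}

\section{Introduction}
A coin of unknown bias can be made fair by tossing it in pairs, reporting $0$ for $01$ and $1$ for $10$, and skipping the equal pairs \cite{vN}. Write $\Psi_1(x)$ for the bits so obtained from a string $x$. Peres \cite{Peres} also keeps the string $u(x)$ of parities of the pairs and the string $v(x)$ of values of the equal pairs, and recurses:
\begin{equation}\label{eq:peres}
\Psi(x)=\Psi_1(x)*\Psi(u(x))*\Psi(v(x)).
\end{equation}
As with Elias's method \cite{Elias}, the output is exactly fair and its rate tends to the entropy. Pae \cite{Pae} explains this by a structure lemma, which factors equiprobable sets, and an entropy lemma, which accounts for the information in the factors. He obtains many more recursions in the same way.

Asymptotic optimality says that $o(n)$ bits are lost on $n$ inputs. It does not say that nothing is lost. For example, replacing fair bits by the parities of neighboring bits keeps the rate but is two-to-one. So we ask whether an extractor that knows nothing about the bias can be {\em lossless}: can someone who knows the law of the source rebuild the input from the output alone?

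The strongest form of this question belongs to ergodic theory. There a code commutes with the shift and writes one output symbol per input symbol. It is {\em finitary\/} if each output symbol is decided after reading finitely many inputs, and it is an {\em isomorphism\/} if it is one-to-one outside a null set. Ornstein \cite{Orn} proved that i.i.d.\ processes of equal entropy are isomorphic. Keane and Smorodinsky \cite{KS1,KS2} made the isomorphism finitary in both directions, also for mixing Markov chains, and Gabor \cite{Gabor} obtained the optimal moments of the coding radius in the i.i.d.\ case. These codes are all built from the source probabilities.

Harvey, Holroyd, Peres and Romik \cite{HHPR} constructed one finitary code, with exponential tails, that serves all fully supported i.i.d.\ sources whose entropy exceeds that of the target by a fixed gap. They also indicated an extension to positive Markov chains. Because of the gap, their code cannot be inverted. The notion of a source-universal finitary code is theirs, and so, we believe, is the question of whether it is possible for isomorphisms.

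We show that it is. Fix $m\ge2$ and $r\ge0$. By a {\em source\/} we mean a stationary Markov process $X=(X_i)_{i\in\Z}$ of order $r$ on $A=\{0,\dots,m-1\}$, all of whose transition probabilities are positive. The case $r=0$ is a loaded die. Write $P$ for the law of $X$ and $H(P)$ for its entropy rate. Fix also a positive distribution $q$ on a finite set $B=\{0,1,\dots\}$ with at least two elements, and let $h=H(q)$.

\begin{theorem}\label{thm:main}
There are a finitary code $\varphi$, depending only on $m,r,q$, and a number $\alpha=\alpha(m,r)>0$ such that the following hold for every source with $H(P)\ge h$.
\begin{enumerate}[(a)]
\item The output $Y=\varphi(X)$ is defined almost surely and is i.i.d.\ with law $q$. The coding radius $R$ satisfies $\Pr(R>\ell)=O(\ell^{-\alpha})$.
\item If $H(P)=h$, then $\varphi$ is an isomorphism: $X$ is almost surely a function of $Y$. Moreover, there are functions $\psi_\ell$, depending on $P$, such that
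\[
\Pr\bigl(\psi_\ell(Y_{-\ell},\dots,Y_\ell)\ne X_0\bigr)=O(\ell^{-\alpha}).
\]
\end{enumerate}
The implied constants depend on $P$ and $q$.
\end{theorem}

Part (b) is the main point. For example, there is a continuum of three-faced dice with entropy exactly one bit. One and the same rule turns each of them into a fair coin, one flip per roll, and loses nothing. Without the finitary requirement, a code could read $P$ off the frequencies in the whole input. A finitary code must commit itself after seeing a finite string, and that string is consistent with every source.

Two restrictions in the theorem are unavoidable in general: the inverse cannot be finitary, and the order must be bounded (Proposition~\ref{prop:limits}). The exponent $\alpha$ is small, and we do not claim that it is optimal. It cannot in general exceed $1/2$, since for i.i.d.\ processes of equal entropy $\E\sqrt R<\infty$ forces equal informational variances \cite{HP}. The code is explicit, but we make no claim of efficiency.

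The theorem was suggested by the following property of the original recursion.

\begin{theorem}\label{thm:peres}
Let $X=X_1X_2\cdots$ be independent tosses of a coin with bias $p\in(0,1)$. Let $F(X)$ be the family of fair sequences $\Psi_1(g(X))$, where $g$ ranges over all finite compositions of $u$ and $v$, including the identity. Then $X$ is almost surely a function of $F(X)$. The function depends on $p$.
\end{theorem}

On finite strings, Garivier \cite{Gar} shows that \eqref{eq:peres} becomes a bijection if a residual string is kept along with the fair bits. Theorem~\ref{thm:peres} says that on infinite inputs the number $p$ can replace the residual.

The code of Theorem~\ref{thm:main} follows Peres's plan, though not the literal form \eqref{eq:peres}: extract the position of the input in an equiprobable set, and treat what is left as a new source. Several of its tools are known. Hierarchies of markers come from \cite{KS1}, and equiprobable sets of Markov strings are used in \cite{Elias,ZB}. Our register is last-in first-out arithmetic coding, as in \cite{Duda}, and it is related to del Junco's joinings \cite{dJ}.

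The new difficulty is that the decoder knows neither the block boundaries nor the equiprobable sets used by the encoder. We cannot copy markers into the output, as is done in \cite{KS1}, because their frequency depends on the source. Instead, the output next to each boundary encodes a pointer to the previous boundary. Pointers can be read at every position, and paths of pointers merge, as in the card trick known as the Kruskal count \cite{LRV}. So the decoder finds the true boundaries from an arbitrary start.

\section{Lossless Extraction and Peres Algorithm}
\subsection{Finitary Codes}
\begin{definition}[\cite{HHPR}]
A {\em finitary code\/} is a measurable shift-commuting map $\varphi\colon\Omega\to B^\Z$, on a shift-invariant measurable set $\Omega\subset A^\Z$, with the following property. For each $x\in\Omega$ there is an $\ell$ such that $\varphi(x')_0=\varphi(x)_0$ for all $x'\in\Omega$ that agree with $x$ on $[-\ell,\ell]$. The least such $\ell$ is the {\em coding radius\/} $R(x)$.
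\end{definition}

\begin{proposition}\label{prop:limits}
(i) If a finitary code sends two different sources to the same law, then it has no finitary almost-everywhere inverse for either of them.

(ii) If $h<\log m$, no finitary code sends all sources of all orders with $H(P)\ge h$ to $q^\Z$.
\end{proposition}
\begin{proof}
(i) Let $\varphi$ send $P$ and $P'$ to $Q$. Let $\psi$ be a finitary code, defined $Q$-almost everywhere, with $\psi\varphi(x)=x$ for $P$-almost every $x$. Take any $x$ at which $\psi\varphi$ is defined. A finite window of $x$ around $0$ determines $\psi\varphi(x)_0$. This window has positive $P$-probability, so it is shared by some $x'$ with $\psi\varphi(x')=x'$. Hence $\psi\varphi(x)_0=x'_0=x_0$. Thus $\psi\varphi$ is the identity wherever it is defined, and $P'=\psi_*Q=P$.

(ii) Suppose there is such a code, and take a window $C$ that forces the output $0$. Mix the uniform i.i.d.\ measure with the stationary measure on the periodic sequence $\cdots CCC\cdots$, giving the latter weight $\theta=1-h/\log m$. The mixture has entropy rate $h$. Its Markov approximation of order $j|C|$ is a source of entropy at least $h$ that gives $C^j$ probability at least $\theta/|C|$. So $q_0^j\ge\theta/|C|$ for all $j$, which is impossible.
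\end{proof}

\subsection{Peres Algorithm Revisited}
We compare two conditionally independent copies of the input, a method of \cite{AB}.

\begin{proof}[Proof of Theorem~\ref{thm:peres}]
Put $x=p(1-p)$ and $\sigma=1-2x\ge1/2$. Given $u(X)$, the unequal pairs are fair, the equal pairs are identically distributed, and all are independent. So $\Psi_1(X)$, $u(X)$ and $v(X)$ are three independent i.i.d.\ sequences. Subscripts $u$ and $v$ will denote quantities for the last two. In particular $x_u=2x\sigma$ and $x_v=x^2/\sigma^2$.

Let $X'$ be a conditionally independent copy of $X$ given $F(X)$, and let $D=\Pr(X_1\ne X'_1)\le2x$. Since $F(X)=(\Psi_1(X),F(u(X)),F(v(X)))$, the sequence $\Psi_1(X)=\Psi_1(X')$ and the pairs $(u(X),u(X'))$ and $(v(X),v(X'))$ are independent. Each pair consists of conditionally independent copies given its own $F$.

Now $X_1$ is the first bit of $\Psi_1(X)$ if $u(X)$ begins with $1$, and the first bit of $v(X)$ otherwise. If $u(X)$ and $u(X')$ begin differently, then $X_1\neq X_1'$ with probability $1/2$. They both begin with $0$ with probability $\sigma-D_u/2$. Therefore
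\[
D=D_u/2+(\sigma-D_u/2)D_v .
\]
Let $W=D/(2x)$, and let $W^*\le1$ be its supremum over $p$. Then
\[
W=\sigma W_u+\frac x\sigma(1-2xW_u)W_v\le\sigma W_u+2x(1-2xW_u)W^* .
\]
The last expression is increasing in $W_u$. We obtain
\[
W^*-W\ge\sigma(W^*-W_u)\qquad\text{and}\qquad W^*-W\ge4x^2(W^*)^2 .
\]
If $x<1/8$, then $x_u>3x/2$. So iterating $u$ leads to a value $x\ge1/8$. The earlier values sum to less than $3/8$, so the product of their $\sigma$'s is at least $1/4$. The two inequalities now give $W^*-W\ge(W^*)^2/64$ for every $p$, and hence $W^*=0$.

Thus $F(X)$ determines $X_1$ for every $p$. The first $2j$ symbols of $X$ are determined by the first $j$ symbols of $\Psi_1(X)$, $u(X)$ and $v(X)$. Induction finishes the proof.
\end{proof}

\section{A Stationary Recursion}
Logarithms and entropies are natural. The construction uses the constants
\[
\kappa=-\log\max_jq_j\le h,\qquad a=2m^{r+1}+3\ge7,\qquad \beta=12a,\qquad \varepsilon=\frac{\kappa}{10\beta},
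\]
and the scales $d_0=0$ and $d_k=\beta^k$ for $k\ge1$. We prove Theorem~\ref{thm:main} with $\alpha=1/(6\beta^2)$. In estimates, $k$ is large. The letter $c$ denotes positive constants that may depend on $P$ and $q$ but not on $k$.

\subsection{Words and Blocks}
The {\em marker\/} is the string $\omega=0(0^{r+1}1)^M$. Here $M$ is so large that $\eta=2\cdot4^{-M}$ satisfies $(1-\eta)^{|\omega|}\ge1/2$ and $1-\eta\ge e^{-\varepsilon}$. Occurrences of $\omega$ cannot overlap, because $\omega$ ends with $1$ and contains $0^{r+2}$ only at its start. Each group $0^{r+1}1$ uses both transitions $0^r\to0$ and $0^r\to1$. So, given any past, the next symbols spell $\omega$ with probability at most $4^{-M}$. This probability is at least some $\pi=\pi(P)>0$.

A {\em word\/} is a string whose only occurrence of $\omega$ is at its end. The {\em type\/} of a string $x$ is the table of counts of those $(r+1)$-grams of $\omega x$ that end in $x$. It determines $|x|$ and the probability $p(x)$ that $x$ follows a marker. Types add when words are concatenated. Cutting $X$ after each marker gives a stationary renewal sequence of words with law $p$. Given any initial segment of a word, its remaining length has a uniform geometric tail.

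\begin{lemma}\label{lem:rho}
Let $\rho(j)$ be the probability that a word has length at least $j$. Then $\rho(j)\ge e^{-\varepsilon j}$, and $\rho(j)=e^{-\gamma j+o(j)}$ for some $\gamma=\gamma(P)>0$.
\end{lemma}
\begin{proof}
Let $g_j=\rho(j+1)$ be the probability that the $j$ symbols after a marker contain no marker. Then $g_j=1$ for $j<|\omega|$, and $g_{j-1}-g_j\le4^{-M}g_{j-|\omega|}$ otherwise. By induction, $g_{j-|\omega|}\le2g_{j-1}$ and $g_j\ge(1-\eta)g_{j-1}$. This proves the first claim. Changing the $r$ preceding symbols changes the probability of a string by a bounded factor, so $g_{i+j}\le Cg_ig_j$. Hence $\gamma$ exists by subadditivity. It is positive because $g_j\le(1-\pi)^{\lfloor j/|\omega|\rfloor}$.
\end{proof}

A word is {\em $k$-long\/} if its length is at least $2d_k$, and {\em $k$-short\/} otherwise. A {\em $k$-block\/} consists of one $k$-long word, its {\em head}, followed by a possibly empty sequence of $k$-short words, its {\em body}. A $0$-block is a single word. A $(k+1)$-block splits uniquely into $k$-blocks, its {\em children}. Thus every block is the root of a tree whose leaves are words.

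The {\em summary\/} $s$ of a block lists the type of its head, the type of its body, and its number of children (zero when $k=0$). Write $|s|$ for the length of the block. The $k$-blocks with summary $s$ form an equiprobable set $\cH(s)\times\cB(s)$, a product of a set of heads and a set of bodies. We fix an order on the summaries of each level, with shorter ones first.

At each level, at most $(\ell+1)^{a-2}$ summaries have length at most $\ell$. So $\sum_s(|s|+1)^{-a}<1$, and every random summary satisfies
\begin{equation}\label{eq:Hs}
H(s)\le a\log(1+\E|s|).
\end{equation}

\subsection{The Recursion}
The procedure works on a register $V\in[0,1)$. For a distribution $\nu$ on an ordered set, divide $[0,1)$ into consecutive half-open intervals $I_\nu(j)$ of lengths $\nu(j)$. To {\em push\/} $j$ with law $\nu$ is to apply to $V$ the increasing affine map from $[0,1)$ onto $I_\nu(j)$. To {\em pop\/} with law $\nu$ is the inverse: find the $j$ with $V\in I_\nu(j)$, and rescale. To {\em write\/} on a site is to pop with law $q$ and put the resulting symbol there. Several sites are always written from left to right.

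We define a procedure $\Phi$ on blocks. On a $0$-block it does nothing. Let a $(k+1)$-block have children $x_1,\dots,x_N$, with heads $w_i$ and summaries $s_i$. Each prefix $x_1\cdots x_i$ is itself a $(k+1)$-block; call its summary $t_i$. Let $\nu(s\mid t)$ be the fraction of the $(k+1)$-blocks with summary $t$ whose last child has summary $s$. Then $\Phi$ does the following.
\begin{enumerate}
\item For $i=2,\dots,N$, push $w_i$ with the uniform law on $\cH(s_i)$, ordered lexicographically.
\item For $i=1,\dots,N$, run $\Phi$ on $x_i$.
\item For $i=1,\dots,N$: first, if $i\ge2$, write on all sites of $w_i$ after its first $d_k$; then push $s_i$ with law $\nu(\cdot\mid t_i)$.
\item Write on sites $d_k+1,\dots,d_{k+1}$ of $w_1$.
\end{enumerate}
Nothing here depends on $P$. By induction, $\Phi$ writes on the body of a $k$-block and on the first $d_k$ sites of its head. It uses the head only through its type.

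Step 1 fills the register, so that step 2 hardly depends on the initial value. Step 3 extracts the randomness left in the summaries and lays the pointers. Step 4 gives the decoder enough digits of the register to start from.

Let $I(y)=-\sum_j\log q_{y_j}$. The {\em height\/} $S$ of a run starts at $0$. It rises by $-\log\nu(j)$ when $j$ is pushed with law $\nu$, and it falls by $-\log q_j$ when $j$ is written. Its final value is $S_{\rm end}$. The {\em inner value\/} of an operation is the value of $V$ just before a push, or just after a write. The following lemma is proved in the Appendix.

\begin{lemma}[Structure Lemma]\label{lem:structure}
Fix the summary $s$ of a $k$-block, and let $Z$ be the number of written sites.
\begin{enumerate}[(i)]
\item The map from the body and initial register to the output $y$ and final register is a bijection $\cB(s)\times[0,1)\to B^Z\times[0,1)$. Given $s$, it is inverted by undoing the operations in reverse order. Also $S_{\rm end}=\log|\cB(s)|-I(y)$.
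\end{enumerate}
Now let the body and the initial register be uniform and independent.
\begin{enumerate}[(i)]\setcounter{enumi}{1}
\item The output has law $q^Z$, and the final register is uniform and independent of it.
\item Given $s_1,\dots,s_N$, each call in step 2 starts with a uniform register independent of that child's body, and the outputs of the calls are independent. Given $t_i$, the register is uniform just after the $i$th push of step 3.
\item For $0<\delta<1/2$, the probability that some inner value, at any depth of the recursion, is outside $(\delta,1-\delta)$ is at most $2\delta(k+2)|s|$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Stability Lemma]\label{lem:stable}
Suppose that all inner values of a run lie in $(\delta,1-\delta)$.
\begin{enumerate}[(i)]
\item If $S\ge\log(1/\delta)$ after each of the first $j$ writes, then these $j$ symbols are the same for every initial register.
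\item If $S-S_{\rm end}\ge\log(1/\delta)$ before each of the last $j$ pushes, then the inverse procedure recovers these $j$ items from $s$, the output, and an arbitrary final register.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a second run on the same block. As long as the two runs write the same symbols, they apply the same affine maps, so their registers differ by less than $e^{-S}$. At the next write, the affine map used by the first run sends the second register to within $\delta$ of an inner value, hence into $[0,1)$. So the second run writes the same symbol. This proves (i). Part (ii) is the same argument backwards, with the registers differing by less than $e^{-(S-S_{\rm end})}$.
\end{proof}

\subsection{Entropy and Height}
Put $n_k=1/\rho(2d_k)$, and write $n=n_k$. By Lemma~\ref{lem:rho},
\begin{equation}\label{eq:scales}
\kappa d_k\ge5\beta\log n,\qquad d_{k+1}=O(\log n),\qquad n_{k+1}=n^{\beta+o(1)}.
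\end{equation}
Call a probability {\em negligible\/} if it is $O(n^{-j})$ for every $j$.

Cutting $X$ before each $k$-long word gives a stationary renewal sequence of $k$-blocks. A {\em random $k$-block\/} equals $x$ with probability $p(x)$, and its head and body are independent. It can be generated by drawing independent words up to the first $k$-long one, and moving that word to the front. The number of words is geometric with mean $n$. By Wald's identities, the length $L$ satisfies
\begin{equation}\label{eq:L}
n\le\E L=O(n),\qquad \E L^2=O(n^2).
\end{equation}
The event $L\ge n^2$ is negligible, because $k$-short words have length $O(\log n)$ and the excess of the head over $2d_k$ has a geometric tail.

The block containing site $0$ has the size-biased law. By \eqref{eq:L} and the Cauchy--Schwarz inequality, an event of probability $\xi$ for a random block has probability $O(\sqrt\xi)$ for that block.

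\begin{lemma}[Entropy Lemma]\label{lem:entropy}
Let $H(P)\ge h$. Run $\Phi$ on a random $k$-block with summary $s$, from an independent uniform register. Let $G$ be the final height and $K=\log|\cH(s)|$. Then $\E K\ge c$ and $\E K+\E G\ge c$.
\end{lemma}
\begin{proof}
Let $e=1^{r+1}01^{r+2}$ and $e'=1^{r+2}01^{r+1}$. For each word $w$, the strings $ew$ and $e'w$ are words, since a marker begins with $00$. They have the same type, and $p(ew)\ge c\,p(w)$. Summing over $k$-long $w$ shows that $|\cH(s)|\ge2$ with probability at least $c$. So $\E K\ge c$.

The entropy of a random block is $\E[-\log p(x)]=H(P)\E L$, by the ergodic theorem. Given its summary, the block is uniform, so
\[
H(P)\E L=H(s)+\E K+\E\log|\cB(s)|.
\]
At most $L-d_k$ sites are written, so $\E I(y)\le h(\E L-d_k)$. Hence $\E K+\E G\ge hd_k-H(s)$. This tends to infinity by \eqref{eq:Hs}, \eqref{eq:scales} and \eqref{eq:L}.
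\end{proof}

\begin{lemma}[Height Lemma]\label{lem:height}
Let $H(P)\ge h$, $n=n_k$ and $\delta=n^{-2\beta}$. Run $\Phi$ on a random $(k+1)$-block, from an independent uniform register. With probability $1-O(n^{-10})$:
\begin{enumerate}[(i)]
\item all inner values lie in $(\delta,1-\delta)$;
\item $S\ge c\,n^{2\beta/3}$ throughout step 2;
\item $S-S_{\rm end}\ge\log(1/\delta)$ before each push of step 3;
\item if $H(P)=h$, then $S_{\rm end}\le n^{3\beta/5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Recall that $\beta\ge84$. By Lemma~\ref{lem:structure}(iv), (i) fails with probability at most $n^{-\beta+o(1)}$.

(ii) The number $N$ of children is geometric with parameter $\theta=n/n_{k+1}=n^{1-\beta+o(1)}$. So $N\ge n^{2\beta/3}$, except with probability $n^{1-\beta/3+o(1)}$. Condition on such an $N$. The heads and bodies of the children are then independent. The bodies are those of random $k$-blocks. The heads $w_2,\dots,w_N$ are those of random $k$-blocks conditioned to be $(k+1)$-short, an event of probability $1-\theta$.

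Step 1 raises the height by $N-1$ i.i.d.\ terms. Since $\E K^2=O(d_k^2)$, their mean is $\bar K=\E K+o(1)$. By Lemma~\ref{lem:structure}, the calls in step 2 change the height by independent copies of $G$. All these terms, and the number of sites written by a child, have second moment $O(n^2)$.

Apply Kolmogorov's and Chebyshev's inequalities. Except with probability $O(n^2N^{-1/2})=O(n^{2-\beta/3})$, all partial sums of either sequence are within $N^{3/4}$ of their means, and no child writes on more than $N^{3/4}$ sites. While child $j+1$ is running, we then have
\[
S\ge(N-1-j)\bar K+j(\bar K+\E G)-O(N^{3/4})\ge cN,
\]
by Lemma~\ref{lem:entropy}.

(iii) Except with negligible probability, all children are shorter than $n^2$. This includes the first, since $d_{k+1}=O(\log n)$. At most $n^{2a}$ summaries are that short. Given $N\ge i$ and $t_i$, the summary $s_i$ has law $\nu(\cdot\mid t_i)$. So the expected number of $i$ with $|s_i|<n^2$ and $\nu(s_i\mid t_i)<n^{-3\beta}$ is at most $n^{2a-3\beta}\E N\le n^{-\beta}$.

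We may therefore assume that each push of step 3 raises $S$ by at most $3\beta\log n\le\kappa d_k$. Between two such pushes, at least $d_k$ sites are written, which lowers $S$ by at least $\kappa d_k$. Step 4 lowers $S$ by at least $\kappa(\beta-1)d_k$. Hence $S-S_{\rm end}\ge\kappa(\beta-2)d_k\ge\log(1/\delta)$ before each push.

(iv) Let $x$ be the block and $s$ its summary. Since $|\cB(s)|\,p(x)\le1$,
\[
S_{\rm end}\le\bigl(-\log p(x)-h|x|\bigr)+h(|x|-Z)-\bigl(I(y)-hZ\bigr).
\]
The first term is distributed as a sum of i.i.d.\ terms $-\log p(w)-h|w|$, stopped at the first $(k+1)$-long word. These terms have finite variance, and they have mean zero because $H(P)=h$. By Wald's second identity, the sum has second moment $O(n_{k+1})$. So does the third term, by Lemma~\ref{lem:structure}(ii), and so does the second, which lies between $0$ and $h|w_1|$. Thus (iv) fails with probability at most $n^{-\beta/5+o(1)}$.
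\end{proof}

\section{The Source-Universal Isomorphism}
\subsection{Encoding}
Consider a sequence in $A^\Z$ that has infinitely many $k$-long words in both directions, for every $k$. A block {\em settles\/} a site if $\Phi$, run on that block, writes the same symbol there for every initial register. Every ancestor of the block then settles the site with the same symbol, because of step 2.

Let $\Omega$ be the set of such sequences in which every site is settled, and let $\varphi$ output the settled symbols. A $k$-block can be recognized from its own sites, the marker before it, and the $2d_k$ sites after it. So $\varphi$ is a finitary code, and it does not depend on $P$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Site $0$ lies in a $k$-long word with probability $O(d_k/n)$. Otherwise it lies in the body of a child of its $(k+1)$-block, and it is written in step 2. By Lemmas~\ref{lem:height} and \ref{lem:stable}(i), this $(k+1)$-block settles site $0$, except with probability $n^{-1+o(1)}$. Hence $P(\Omega)=1$.

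Define $Y^{(k)}$ by running $\Phi$ on each $k$-block of $X$, each from its own independent uniform register, and filling the unwritten sites with independent symbols of law $q$. Given the positions and summaries of the $k$-blocks, their bodies are independent and uniform. By Lemma~\ref{lem:structure}(ii), $Y^{(k)}$ is i.i.d.\ with law $q$. Almost surely $Y^{(k)}_i=Y_i$ for all large $k$, so $Y$ has the same law.

By \eqref{eq:L}, the $(k+1)$-block containing $0$ is longer than $n^{\beta+2}$ with probability at most $n^{-2+o(1)}$. Thus $\Pr(R>n_k^{5\beta})\le n_k^{-1+o(1)}$. Given $\ell$, take the largest $k$ with $n_k^{5\beta}\le\ell$. Then $\ell\le n_k^{5\beta^2+o(1)}$, and so $\Pr(R>\ell)=O(\ell^{-\alpha})$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $H(P)\ge h$. Consider the position, summary and body of the $j$-block containing $0$, together with $Y$ on the written sites of that block. Their joint law is unchanged if $Y$ is replaced by $Y^{(j)}$.
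\end{lemma}
\begin{proof}
In the construction of $Y^{(k)}$ with $k\ge j$, descend from the $k$-block containing $0$ to the $j$-block containing $0$. The position of a parent and the summaries of its children determine which child contains $0$. By Lemma~\ref{lem:structure}(iii), each block on the way is entered with a uniform register independent of its position, summary and body. So the joint law is the same for all $k\ge j$. Let $k\to\infty$.
\end{proof}

\subsection{Finding the Blocks}
In this subsection $H(P)\ge h$, $n=n_k$ and $d=d_k$. Let $\mu$ be the law of the summary of a random $k$-block. This is the only information about $P$ that the decoder uses.

For each $b\in\Z$, look at $Y$ on the window $J_b=(b+d,b+2d]$. The registers from which $d$ successive writes produce this string form an interval of length at most $e^{-\kappa d}$. Choose $U_b$ uniformly in that interval, using independent auxiliary randomness. Define a summary $\sigma(b)$ and a {\em pointer\/} $f(b)$ by
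\[
U_b\in I_\mu(\sigma(b)),\qquad f(b)=b-|\sigma(b)| .
\]
Since $Y$ is i.i.d., each $U_b$ is uniform, and those with disjoint windows are independent. The {\em jump\/} $|\sigma(b)|$ is a nondecreasing function of $U_b$, and it has the law of $L$.

\begin{lemma}\label{lem:pointer}
The probability that $0$ is the last site of a $k$-block whose summary is not $\sigma(0)$ is $O(n^{-5})$.
\end{lemma}
\begin{proof}
Run $\Phi$ on a random $(k+1)$-block. Call child $i$, with last site $b$, {\em bad\/} if $i=N$ or $\sigma(b)\ne s_i$. By Lemma~\ref{lem:transfer}, the probability in question is at most the expected number of bad children divided by the expected length of the block. The children with $i\le n^{\beta/2}$ or $i=N$ contribute at most $n^{-\beta/2+o(1)}$. So it suffices to bound the probability that child $i>n^{\beta/2}$ is bad, given $N>i$.

Under this conditioning, $s_1,\dots,s_i$ are independent. The summaries $s_2,\dots,s_i$ have a common law within total variation distance $n/n_{k+1}$ of $\mu$, and $t_i$ is symmetric in them. We use the standard information bound for such conditioning (compare \cite{Csi}). By \eqref{eq:Hs},
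\[
(i-1)\,\mathrm{I}(s_i;t_i)=\sum_{j=2}^i\mathrm{I}(s_j;t_i)\le H(t_i)=O(\log(in)),
\]
where $\mathrm{I}(\cdot\,;\cdot)$ is mutual information. Let $\Delta$ be the total variation distance between $\nu(\cdot\mid t_i)$ and $\mu$. Pinsker's inequality gives $\E\Delta\le n^{-\beta/4+o(1)}$.

Let $V$ be the register just after $s_i$ is pushed. It lies in $I_{\nu(\cdot\mid t_i)}(s_i)$, whose endpoints are within $\Delta$ of those of $I_\mu(s_i)$. The next $d$ symbols are written exactly on $J_b$, so $|U_b-V|\le e^{-\kappa d}\le n^{-5\beta}$. Thus $\sigma(b)\ne s_i$ implies that $V$ is within $\Delta+n^{-5\beta}$ of an endpoint of $I_\mu(s_i)$.

Except with negligible probability, $s_i$ is one of the at most $n^{2a}$ summaries shorter than $n^2$. Given $t_i$, the register $V$ is uniform. So child $i$ is bad with probability at most $n^{2a-\beta/4+o(1)}=n^{-a+o(1)}$.
\end{proof}

\begin{lemma}\label{lem:jump}
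We have $L\ge2d$, and $\Pr(L=\ell)\le1/n$ for all $\ell$. For $\ell\ge6d$,
\[
\Pr(L=\ell)\ge\frac cn\Pr(L>\ell-6d).
\]
\end{lemma}
\begin{proof}
Generate the block as a head followed by independent words, stopping before the first $k$-long one. For $L=\ell$, a word must end at $\ell$ and the next word must be $k$-long. This gives the upper bound.

For the lower bound, put $j=\max(\ell-6d,2d-1)$, so that $\Pr(L>j)=\Pr(L>\ell-6d)$. Let $\tau$ be the last site of the word containing site $j+1$. If $L>j$, this word is either $k$-short or the head. In the first case $\tau\le j+2d$. In the second case the same holds with conditional probability at least $\pi$.

Condition on $L>j$, on $\tau\le j+2d$, and on the words up to $\tau$. Then $2d<\ell-\tau<6d$. With probability at least $\pi$, a marker ends at $\ell$. With probability at most $6d/n$, one of the next $6d$ words is $k$-long. So $k$-short words lead exactly to $\ell$ with probability at least $\pi/2$. The following word is $k$-long with probability $1/n$.
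\end{proof}

\begin{lemma}[Synchronization Lemma]\label{lem:sync}
Let $T=\lceil2n^4\rceil$, and let $b^*$ be the last nonnegative term of the path $T,f(T),f(f(T)),\dots$. With probability $1-O(1/n)$, the $k$-block containing $0$ is $(f(b^*),b^*]$, its summary is $\sigma(b^*)$, and it is shorter than $n^2$.
\end{lemma}
\begin{proof}
We first show that paths merge. Follow two paths with current points $b<b'$ and gap $g=b'-b$. A {\em move\/} replaces $b'$ by $f(b')$ if $g\ge d$, and replaces both points by their images if $g<d$. We then rename the points in increasing order. Jumps are at least $2d$, so all windows read so far lie to the right of the new $b'+2d$. Hence every move uses fresh randomness.

Suppose $0<g<6d$. Then one move makes the gap at least $6d$ with probability at least $c$. If $g\ge d$, any jump of at least $12d$ will do, and smaller jumps have probability at most $12d/n$. If $g<d$, consider the events $Y_{b+d+1}=0$ and $U_{b'}\ge(1+q_0)/2$. They are independent, because $b+d+1\notin J_{b'}$. Together they give $U_{b'}-U_b\ge(1-q_0)/2$. Each length has probability at most $1/n$, so the two jumps then differ by at least $(1-q_0)n/2-1>7d$.

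Group the moves into {\em rounds}. If $g<6d$, a round begins with one move, and it ends there if the gap is still less than $6d$. Once $g\ge6d$, the round continues up to and including the first move whose jump exceeds $g-6d$, where $g$ is the current gap. By Lemma~\ref{lem:jump}, the probability that such a move merges the paths is at least $c/n$ times the probability that it ends the round.

So each round merges the paths with conditional probability at least $c/n$. They merge within $n^2$ rounds, except with probability $e^{-cn}$. In each round the smaller point decreases by at most two jumps.

The following now hold together with probability $1-O(1/n)$:
\begin{itemize}
\item all jumps from points of $[0,T+n^2]$ are less than $n^2$;
\item the path from $T$ merges within $n^2$ rounds with the path from each point of $(T,T+n^2]$;
\item some $k$-block ends in $[T,T+n^2]$;
\item every $k$-block that ends at a site $b\in[0,T+n^2]$ has summary $\sigma(b)$.
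\end{itemize}
Indeed, the first three fail with negligible probability, and the last follows from Lemma~\ref{lem:pointer} and stationarity. By the first two, each merger happens at a point that is at least $T-2n^4\ge0$. By the last two, one of these paths runs through the last sites of consecutive $k$-blocks until it becomes negative. The path from $T$ joins it, which proves the lemma.
\end{proof}

\subsection{Decoding}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $H(P)=h$ and $n=n_k$. Apply Lemma~\ref{lem:sync} at level $k+1$ to find the position and summary of the $(k+1)$-block containing $0$. Read $Y$ on its written sites, and run the inverse of $\Phi$ with final register $0$.

By Lemma~\ref{lem:transfer}, we may analyze the inversion on the true block as if $\Phi$ had been run on it from a uniform register. After size-biasing, the conclusions of Lemma~\ref{lem:height} hold with probability $1-O(n^{-5})$. Then $S-S_{\rm end}\ge\log(1/\delta)$ before each push of step 3, and throughout step 2 we have
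\[
S-S_{\rm end}\ge c\,n^{2\beta/3}-n^{3\beta/5}\ge\log(1/\delta).
\]
By Lemma~\ref{lem:stable}(ii), steps 3 and 2 are undone correctly. This recovers the positions and bodies of all the children. In particular it recovers $X_0$, unless site $0$ lies in a $k$-long word.

The total probability of error is at most $n^{-1+o(1)}$. When the rule succeeds as described, it reads only sites within distance $3n_{k+1}^4\le n_k^{5\beta}$ of the origin, so we may restrict it to those sites. Fixing the best value of the auxiliary randomness makes it deterministic. Choosing $k$ from $\ell$ as in part (a) gives $\psi_\ell$ with error $O(\ell^{-\alpha})$.

Thus $X_0$ is a limit in probability of functions of $Y$, and so it is almost surely a function of $Y$. By stationarity the same function, shifted, gives every $X_i$. Hence $\varphi$ is an isomorphism.
\end{proof}

\section*{Appendix: The Proof of Structure Lemma}
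We use induction on the level; level $0$ is trivial. Consider a block with summary $s=t_N$.

(i) Step 4 is undone by pushing its symbols back with law $q$, in reverse order. To undo round $i$ of step 3, pop $s_i$ with law $\nu(\cdot\mid t_i)$. For $i\ge2$, the pair $(t_i,s_i)$ determines $t_{i-1}$ and the sites of $w_i$, so the symbols written there can be pushed back. After this all the $s_i$ are known. Step 2 is undone by induction, and step 1 by popping the heads. These operations make sense for every output string and every final register, and they produce a body in $\cB(s)$. So the map is a bijection.

For the height, note that $\nu(s_1\mid t_1)=|\cB(s_1)|/|\cB(t_1)|$ and
\[
\nu(s_i\mid t_i)=\frac{|\cB(t_{i-1})|\,|\cH(s_i)|\,|\cB(s_i)|}{|\cB(t_i)|}\qquad(i\ge2).
\]
The probabilities of the items pushed in steps 1 and 2 multiply to $\prod_{i\ge2}|\cH(s_i)|^{-1}\prod_{i\ge1}|\cB(s_i)|^{-1}$. So the product over all pushes telescopes to $1/|\cB(s)|$.

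(ii) and (iii). We use two elementary facts. Pushing an item of law $\nu$ with law $\nu$ onto an independent uniform register gives a uniform register. Writing from a uniform register gives a symbol of law $q$ and an independent uniform register.

Condition on $\mathcal{M}_0=(s_1,\dots,s_N)$. The heads $w_2,\dots,w_N$ and the bodies of the children are then independent and uniform. After each push of step 1, the register is uniform and independent of the items not yet used. By induction, the same holds after each call in step 2. Moreover, the symbols written so far are i.i.d.\ with law $q$ and independent of the register and the unused bodies. This proves the first part of (iii).

For $i\ge1$, let $\mathcal{M}_i=(t_i,s_{i+1},\dots,s_N)$. We claim that after round $i$ of step 3, given $\mathcal{M}_i$, the symbols on the written sites are i.i.d.\ with law $q$, and the register is uniform and independent of them. We have just proved this for $i=0$.

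Given $\mathcal{M}_{i-1}$, the property persists through the writes of round $i$. At that point the set of written sites is determined by $\mathcal{M}_i$ alone, because the only unwritten sites of $x_1\cdots x_i$ lie in $w_1$. Knowing $\mathcal{M}_{i-1}$ is the same as knowing $\mathcal{M}_i$ and $s_i$. So, given $\mathcal{M}_i$, the written symbols, the register and $s_i$ are independent, and $s_i$ has law $\nu(\cdot\mid t_i)$. Pushing $s_i$ therefore proves the claim for $i$. This gives the rest of (iii). Since $\mathcal{M}_N=s$, step 4 gives (ii).

(iv) The argument above shows that each operation in steps 1, 3 and 4 has a uniform inner value, conditionally on data that determine that the operation takes place. Using induction for step 2, the expected number of inner values outside $(\delta,1-\delta)$ is $2\delta$ times the expected number of operations. In a $k$-block there are at most $|s|$ writes and at most $|s|$ pushes of words. There are at most $|s|$ pushes of summaries for each of the $k$ lower levels. So there are at most $(k+2)|s|$ operations.\qed

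\end{document}
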